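\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\1}{\mathbf{1}}

\title[Poisson signals that depend on the diffusion]{On the rate of convergence to singular control when the Poisson signals depend on the diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A uniformly elliptic one-dimensional diffusion may be pushed downwards only at signal times of rate $\lambda$, and the signals may depend on the diffusion in any non-anticipating way. Under regularity, growth and non-degeneracy conditions, we determine the order of the loss relative to singular control as $\lambda\to\infty$, for discounted and ergodic criteria. If the signals have the law of a Poisson process, the loss lies between $c/\lambda$ and $C/\lambda$, uniformly over all forms of dependence. If we require only that every $k$ consecutive gaps be independent exponentials, the loss is at least $c_k\lambda^{-1-1/(2k+1)}$. For every $k$ we construct signals that attain this smaller order, in the ergodic problem and in the discounted problem started below the optimal barrier.
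\end{abstract}

\maketitle

\noindent 2020 \textit{Mathematics Subject Classification}: 93E20, 49N25, 60J60, 60G55

\section{Introduction}

Suppose that a one-dimensional diffusion can be controlled only at the arrival times of an independent Poisson process. Lempa and Saarinen \cite{LS} show that the discounted and ergodic values of this problem converge to the singular control values as the arrival rate $\lambda$ grows. We ask how much faster the convergence can become when the signals are allowed to depend on the diffusion. We consider two classes of signal processes, which we call clocks:
\begin{itemize}
\item[(A)] \emph{Poisson clocks}, which have exactly the law of a Poisson process;
\item[(B)] \emph{clocks of order $k$}, which have constant rate $\lambda$ and in which the $k$ gaps following a signal are independent and exponential with parameter $\lambda$.
\end{itemize}
There is reason to expect a large gain. With an independent clock, a threshold policy uses only about $\sqrt\lambda$ of the $\lambda$ signals that arrive per unit time. One may hope to move some of the idle signals to the moments when they are needed without changing the law of the clock.

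Control at Poisson times goes back to Wang \cite{Wang} and Dupuis and Wang \cite{DW02}, who find a loss of order $1/\lambda$ in explicitly solvable models. For stopping a diffusion on a grid of mesh $h$, the loss is of order $h$ \cite{DW05}. The problems compared in \cite{LS} are solved in \cite{Alvarez,Lempa,LSerg}, among others. Convergence has since been established for two-sided control \cite{Saarinen}, for L\'evy processes \cite{NY} and, with a necessary and sufficient condition, for stopping of Hunt processes \cite{LR}. In all these limit theorems the opportunities are independent of the state. State-dependent arrival rates are studied in \cite{Hobson}, but such arrivals do not in general have a Poisson law. We know of no earlier bounds for class (A), or for class (B) with $k\geq1$.

We prove two results for uniformly elliptic diffusions, under the regularity, growth and non-degeneracy conditions in Assumptions \ref{as:dyn} and \ref{as:cost}. Theorem \ref{th:poisson} says that every clock in class (A) has a loss between $c/\lambda$ and $C/\lambda$, with constants that do not depend on the clock. So the values converge without the independence assumption, and no dependence can improve the order. Theorem \ref{th:finite} says that the smallest loss in class (B) has order
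\[
\lambda^{-1-\frac{1}{2k+1}},
\]
in the ergodic problem and in the discounted problem started below the optimal barrier. Hence, for any fixed $k$, a clock can match the Poisson statistics of $k$ consecutive gaps and still beat every Poisson clock by a power of $\lambda$. The case $k=0$ is essentially the familiar approximation of reflection by small impulses. Table \ref{tab} collects the exponents.

Theorem \ref{th:poisson} rests on the fact that the times spent near the barrier form a set of dimension $1/2$. Such a set can catch only $O(\sqrt\lambda)$ Poisson points, however it is correlated with them. We prove this by the counting argument used for greedy lattice animals \cite{CGGK}; see \cite{BT} for a related bound. The clocks in Theorem \ref{th:finite} are built by hiding the useful signals among dummy ones. This idea is used in network privacy \cite{SYZC}, and our choice of the dummy rate is in the spirit of Markovian projection \cite{Gyongy}. Point processes that imitate some Poisson statistics have a long history, see for instance \cite{Moran}.

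Section 2 describes the diffusion and the clocks. Section 3 states the control problems and expresses the loss as a penalty. The theorems are proved in Section 4. Section 5 contains examples, including a dependent Poisson clock that reduces the loss of the best threshold policy by a factor larger than three.

\section{Underlying dynamics}

We work on a filtered probability space satisfying the usual conditions and carrying an $\{\mathcal F_t\}$-Brownian motion $W$. The uncontrolled state solves
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\in\R .
\]

\begin{assumption}\label{as:dyn}
The drift $\mu$ is Lipschitz, $\liminf_{z\to-\infty}\mu(z)>0$ and $\sup_{z\geq0}\mu(z)<\infty$. The volatility $\sigma>0$ is $C^2$, and $\sigma$, $1/\sigma$, $\sigma'$, $\sigma''$ are bounded.
\end{assumption}

Write $\A=\frac12\sigma^2\frac{d^2}{dx^2}+\mu\frac{d}{dx}$ for the generator, $S'=\exp(-\int 2\mu/\sigma^2)$ for the scale density and $m'=2/(\sigma^2S')$ for the speed density. For $r>0$, let $R_r$ be the resolvent and $\psi_r$ the increasing fundamental solution of $(\A-r)\psi=0$, see \cite{BS}. Put $\psi_0=1$.

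The following consequences of Assumption \ref{as:dyn} are standard. Both boundaries are natural, and the hitting time of a higher level has finite mean. On every half-line $(-\infty,a]$ the density $m'$ is bounded and $S'(x)/S'(z)\leq Ce^{-c(x-z)}$ for $z\leq x$. Finally,
\begin{equation}\label{eq:moments}
\E_x\sup_{s\leq t}|X_s|^j\leq C_j(1+|x|+t)^j,\qquad j\geq1 .
\end{equation}

A \emph{clock} is a sequence of finite stopping times $0<T_1<T_2<\cdots$ tending to infinity. We call the $T_i$ signals and write $N(I)$ for the number of signals in $I$.

\begin{definition}
A clock is a \emph{Poisson clock} of rate $\lambda$ if $N$ has the law of a Poisson process of rate $\lambda$. It is a \emph{clock of order} $k\geq0$ and rate $\lambda$ if, for every Borel $\phi\geq0$,
\begin{equation}\label{eq:order}
\E\sum_{i\geq1}\phi(T_i,T_{i+1}-T_i,\dots,T_{i+k}-T_{i+k-1})=\lambda\int_0^\infty\!\!\int\phi(t,a)\,p_k(da)\,dt ,
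\end{equation}
where $p_k$ is the law of $k$ independent exponential variables with parameter $\lambda$.
\end{definition}

A Poisson clock has every order. Both definitions concern only the law of $N$. In particular, we do not ask that $N$ be a Poisson process relative to $\{\mathcal F_t\}$, which would force it to be independent of $W$. By \eqref{eq:order}, a clock of order $k$ satisfies
\begin{equation}\label{eq:cluster}
\PP\big(N(t,t+u]\geq k+1\big)\leq(\lambda u)^{k+1},\qquad t,u\geq0 .
\end{equation}

\section{The control problems}

A control for the clock $N$ is a process $D_t=\sum_{T_i\leq t}\eta_i$, where $\eta_i\geq0$ is $\mathcal F_{T_i}$-measurable. From now on $X$ denotes the controlled state,
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t-dD_t,\qquad X_0=x .
\]
Fix a running cost $\kappa$, a price $\gamma>0$ and a discount rate $r\geq0$. The cost of $D$ is
\[
J(D)=\begin{cases}
\E\int_0^\infty e^{-rt}\big(\kappa(X_t)\,dt+\gamma\,dD_t\big),& r>0,\\[3pt]
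\liminf_{T\to\infty}\frac1T\,\E\int_0^T\big(\kappa(X_t)\,dt+\gamma\,dD_t\big),& r=0 .
\end{cases}
\]
As in \cite{LS}, put $\theta(z)=\kappa(z)+\gamma(\mu(z)-rz)$.

\begin{assumption}\label{as:cost}
The function $\kappa\geq0$ is continuous, and $c|z|^n-C\leq\kappa(z)\leq C(1+|z|^n)$ for some $n\geq1$ and $c,C>0$. For some $x^*$, the function $\theta$ is strictly decreasing on $(-\infty,x^*)$, has a positive derivative on $(x^*,\infty)$, and tends to $\infty$ at $\infty$.
\end{assumption}

The unimodality of $\theta$ is the structural condition of \cite{LS}. The positive derivative is the non-degeneracy condition that fixes the rates. Both assumptions are in force throughout Sections 3 and 4. The letters $c,C$ denote positive constants that may depend on $\mu,\sigma,\kappa,\gamma,r,x$ and $k$. They never depend on $\lambda$, the filtered space, the clock or the control.

The function
\[
K(z)=\int_{-\infty}^z\psi_r(u)\big(\theta(u)-\theta(z)\big)m'(u)\,du
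\]
is positive on $(-\infty,x^*]$ and then decreases strictly to $-\infty$. Let $y>x^*$ be its zero, and note that $K'(y)<0$. Put $\beta=\theta(y)$ if $r=0$ and $\beta=0$ if $r>0$. The next lemma records what we need from the known solution of the singular problem.

\begin{lemma}\label{le:hjb}
There is a function $v\in C^2(\R)$, bounded below, such that
\[
f:=(\A-r)v+\kappa-\beta=(\theta-\theta(y))\1_{(y,\infty)} .
\]
The function $g:=\gamma-v'$ vanishes on $[y,\infty)$, is positive on $(-\infty,y)$, and is comparable to $(y-z)^2$ as $z\uparrow y$. Moreover $v(z)\leq C(1+|z|^n)$ if $r>0$, and $v(z)\leq C(1+|z|^{n+1})$ if $r=0$.
\end{lemma}

\begin{proof}
We define $v$ on $(-\infty,y]$ and continue it linearly with slope $\gamma$.

For $r>0$ put $v(z)=\gamma z+R_r\theta(z)-\psi_r(z)(R_r\theta)'(y)/\psi_r'(y)$. The Green function formula for $R_r$ gives $((R_r\theta)'/\psi_r')'=2rS'K/(\sigma\psi_r')^2$, as in \cite[Lemma 2]{LS}. Hence
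\[
g(z)=\psi_r'(z)\int_z^y\frac{2rS'(u)K(u)}{\sigma^2(u)\psi_r'(u)^2}\,du ,
\]
which has the stated properties. The bounds on $v$ follow from \eqref{eq:moments} and Dynkin's formula $\gamma z+R_r\theta(z)=R_r\kappa(z)$.

For $r=0$ put $g(z)=S'(z)\int_{-\infty}^z(\theta-\beta)m'$. The integrand changes sign once on $(-\infty,y)$, from positive to negative, has a simple zero at $y$, and has total integral $K(y)=0$. This gives the properties of $g$. Since $(1/S')'=\mu m'$, we have
\begin{equation}\label{eq:vprime}
v'(z)=S'(z)\int_{-\infty}^z(\beta-\kappa)m' .
\end{equation}
Thus $v'<0$ near $-\infty$ and $|v'(z)|\leq C(1+|z|^n)$.

In both cases $f=0$ on $(-\infty,y)$ and $g(y)=g'(y)=0$. So $v$ is $C^2$, and the formula for $f$ on $(y,\infty)$ follows from continuity at $y$.
\end{proof}

The value $V_s$ of the singular problem is $v(x)$ if $r>0$ and $\beta$ if $r=0$, and reflection at $y$ is optimal; compare \cite[Theorems 1 and 2]{LS}. We define the \emph{loss} of a control and of a clock by
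\[
\Delta(D)=J(D)-V_s,\qquad \Delta(N)=\inf_D\Delta(D).
\]
The loss is governed by the random measure
\[
P(dt)=f(X_t)\,dt+\sum_i\Big(\int_{X_{T_i}}^{X_{T_i-}}g(z)\,dz\Big)\delta_{T_i}(dt),
\]
which penalizes waiting above $y$ and pushing below $y$.

It is convenient to pass to $Y_t=\int_y^{X_t}dz/\sigma(z)$. This process jumps only downwards and only at signals. Between signals it has the increments of
\[
\widetilde W_t=W_t+\int_0^tb(Y_s)\,ds ,
\]
where $b$ is $\mu/\sigma-\sigma'/2$ in the new coordinate. The function $b$ is locally Lipschitz and of linear growth. We fix $B\geq1$ such that $b\geq-B$ on $(-\infty,0]$, $b\leq B$ on $[0,\infty)$ and $|b|\leq B$ on $[-3,3]$. For $L\geq1$ let
\[
Q^-(dt)=\sum_i\Big(\int_{Y_{T_i}}^{Y_{T_i-}}z^2\1_{[-L,0]}(z)\,dz\Big)\delta_{T_i}(dt),\qquad Q(dt)=\min(Y_t^+,1)\,dt+Q^-(dt).
\]
By Lemma \ref{le:hjb}, $P\geq c_LQ$ for some $c_L>0$.

\begin{lemma}\label{le:loss}
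\begin{enumerate}[(i)]
\item If $r>0$ and $\E P(0,T]\leq\varepsilon(1+T)$ for all $T$, then $\Delta(D)\leq C\varepsilon$. If $r=0$, then $\Delta(D)\leq\limsup_{T\to\infty}\E P(0,T]/T$.
\item There is $M>0$, and for every $L\geq1$ there is $c'_L>0$, such that every control with $\Delta(D)\leq1$ satisfies
\[
\Delta(D)\geq c'_L\inf\big\{\E Q(t,t+2]:\ t\geq0,\ \PP(|Y_t|\leq M)\geq\tfrac12\big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By It\^o's formula,
\begin{equation}\label{eq:ito}
e^{-rT}v(X_T)-v(x)+\int_0^Te^{-rt}\big((\kappa(X_t)-\beta)\,dt+\gamma\,dD_t-P(dt)\big)
\end{equation}
is a local martingale. Since $v$ is bounded below, localization gives (i).

For (ii), first let $r>0$, and put $I_T=\sup_{t\leq T}|\int_0^t\sigma(X_s)dW_s|$. The controls act downwards and $\mu(z)\leq C(1+z^-)$. Hence, for $t\leq T$,
\[
X_t^+\leq x^++CT+2I_T,\qquad X_t^-\leq X_T^-+C\int_t^T(1+X_s^-)\,ds+2I_T .
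\]
By Gronwall's inequality, $\sup_{t\leq T}|v(X_t)|$ is integrable whenever $\E\kappa(X_T)<\infty$. For such $T$ we may take expectations in \eqref{eq:ito}. As $J(D)<\infty$, we have $e^{-rT}\E\kappa(X_T)\to0$ along a sequence $T\to\infty$. Therefore
\[
\Delta(D)\geq\E\int_0^\infty e^{-rt}P(dt)\geq e^{-2r}c_L\,\E Q(0,2],
\]
and any $M\geq|Y_0|$ will do.

Now let $r=0$. We first truncate $v$. Take a smooth $\chi:\R\to[0,1]$ that equals $1$ near $-\infty$ and vanishes at the states with $Y\geq-L$. For large $R$, put $\varepsilon_R=\int_{-\infty}^{-R}(\kappa-\beta)m'>0$ and
\[
v_R'=(v'+\varepsilon_R\chi S')\1_{[-R,\infty)} .
\]
By \eqref{eq:vprime}, $v_R'$ is continuous and bounded. It is non-positive on a fixed left half-line on which $\kappa\geq\beta$ and $\chi=1$. On the rest of the support of $\chi$, the function $g$ is bounded away from zero. Since $\varepsilon_R\to0$, for large $R$ we get $\gamma-v_R'\geq0$ everywhere, and $\gamma-v_R'=g$ where $Y\geq-L$. Also $\A v_R+\kappa-\beta\geq f-C_L\varepsilon_R$ away from $-R$, because $\A S=0$. It\^o's formula for $v_R$ gives
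\begin{equation}\label{eq:erg}
\E\int_0^T\big(\kappa(X_t)dt+\gamma dD_t\big)-\beta T\geq c_L\E Q(0,T]-C_L\varepsilon_RT-C_{L,R}(1+\E|X_T|).
\end{equation}

Let $t_j\to\infty$ attain the lower limit in $J(D)\leq\beta+1$. Then $\int_0^{t_j}\E|X_t|dt\leq Ct_j$ for large $j$. So there is $t_j'\in[t_j-\sqrt{t_j},t_j]$ with $\E|X_{t_j'}|\leq C\sqrt{t_j}$. Use \eqref{eq:erg} at $t_j'$, and let $j\to\infty$ and then $R\to\infty$. This gives
\[
\Delta(D)\geq c_L\limsup_j\E Q(0,t_j']/t_j' .
\]
By Markov's inequality there is $M$, independent of $D$ and $L$, such that for large $j$ we have $\PP(|Y_t|\leq M)\geq\frac12$ on at least half of $[0,t_j'-2]$. The claim follows from $\int_0^{T-2}Q(t,t+2]\,dt\leq2Q(0,T]$.
\end{proof}

\section{Main results}

We first study the times at which a nearly optimal process is close to the barrier. In Lemma \ref{le:visits} and Proposition \ref{pr:bursts} the initial value $Y_0$ may be any $\mathcal F_0$-measurable variable, so both can be applied after a shift of time.

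We use the following observation twice. Let $0<a\leq\frac14$, and suppose that $\widetilde W$ has no increment below $-a$ within $[s,t]$. Then
\begin{equation}\label{eq:cross}
Y_s\geq-2a\ \text{ and }\ Y_t\leq-4a\quad\Longrightarrow\quad Q^-(s,t]\geq a^3 .
\end{equation}
Indeed, during a downcrossing of $[-4a,-2a]$ the jumps must cover a total length of at least $a$ inside this band, where $z^2\geq a^2$.

For $\tau=2^{-j}$, $j\geq0$, let $\mathcal D_\tau$ be the partition of $[0,1)$ into the cells $[i\tau,(i+1)\tau)$. For $Z\subset[0,1)$, let $\mathcal D_\tau(Z)$ be the set of cells that meet $Z$.

\begin{lemma}[Visits to the barrier]\label{le:visits}
Let $\delta\geq0$ and $Z=\{t\in[0,1):|Y_t|\leq2\delta\}$. If $\E Q^-(0,2]\leq\delta^2$, then
\begin{equation}\label{eq:box}
\E|\mathcal D_\tau(Z)|\leq C_0\,\tau^{-1/2}
\end{equation}
for all dyadic $\tau\in[\delta^2,1]$, where $C_0\geq1$ depends only on $B$.
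\end{lemma}

\begin{proof}
Let $0<a\leq1$. Fix a smooth $\chi$ that increases from $0$ on $(-\infty,-3]$ to $1$ on $[-2,\infty)$, and let $\phi'(z)=-\chi(z)\int_z^\infty\1_{[-a,a]}$. Then $\phi'$ is supported in $[-3,1]$, $|\phi'|\leq2a$ and $\phi''=\1_{[-a,a]}-2a\chi'$. The jumps of $Y$ can only increase $\phi(Y)$. So It\^o's formula gives
\begin{equation}\label{eq:occ}
\E\int_0^2\1\{|Y_t|\leq a\}\,dt\leq Ca .
\end{equation}

Now put $a=\sqrt\tau\geq\delta$. We may assume $a\leq1/(4B)$, since otherwise the bound $|\mathcal D_\tau|=1/\tau$ suffices. For $I\in\mathcal D_\tau$ consider the stopping time $\rho=\inf(Z\cap I)$. If it is finite, then $|Y_\rho|\leq2a$. Given $\mathcal F_\rho$, the oscillation of $W$ on $[\rho,\rho+\tau]$ is at most $a/2$ with an absolute probability $p_*>0$.

On that event the oscillation of $\widetilde W$ is at most $a$ until $Y$ leaves $(-4a,4a)$, so $Y$ cannot leave upwards. By \eqref{eq:cross}, either $|Y|\leq4a$ on all of $[\rho,\rho+\tau]$, or $Q^-(\rho,\rho+\tau]\geq a^3$. No time lies in more than two of the intervals $(\rho,\rho+\tau]$. Summing over $I$ and using \eqref{eq:occ}, we obtain
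\[
p_*\,\E|\mathcal D_\tau(Z)|\leq\frac{Ca}{\tau}+\frac{2\delta^2}{a^3}\leq\frac{C+2}{a}. \qedhere
\]
\end{proof}

The next lemma takes the place of independence. Nothing is assumed in it about the joint law of $Z$ and the weights.

\begin{lemma}[Weights caught by a thin set]\label{le:catch}
Let $\ell\leq1$ be dyadic, and let the random set $Z$ satisfy \eqref{eq:box} for all dyadic $\tau\in[\ell,1]$. Let $\xi_I\geq0$, $I\in\mathcal D_\ell$, be mutually independent, with $\log\E e^{\xi_I}\leq2p$ for some $p\in(0,1]$. Then
\[
\E\sum_{I\in\mathcal D_\ell(Z)}\xi_I\leq25\,C_0\sqrt{p/\ell}.
\]
\end{lemma}

\begin{proof}
If $p\leq\ell$, the sum over all cells has mean at most $2p/\ell\leq2\sqrt{p/\ell}$.

Otherwise, let $\tau\in[\ell,1]$ be the largest dyadic number not exceeding $\ell/p$. Give each cell of $\mathcal D_\tau$ the sum of the weights it contains. These new weights are independent and have exponential moment at most $e^2$.

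The dyadic cells of length at least $\tau$ form a binary tree. For a rooted subtree $\mathsf t$, let $\xi(\mathsf t)$ be the total weight of its cells of length $\tau$. Then $\E e^{\xi(\mathsf t)}\leq e^{2|\mathsf t|}$. The number of rooted subtrees with $j$ vertices is bounded by the $j$th Catalan number, and hence by $4^j$. The cells that meet $Z$ form a random, possibly empty, rooted subtree $\mathsf T$, and
\[
\E e^{\xi(\mathsf T)-4|\mathsf T|}\leq\sum_{\mathsf t}\E e^{\xi(\mathsf t)-4|\mathsf t|}\leq\sum_{j\geq0}(4e^{-2})^j<e .
\]
Summing \eqref{eq:box} over the levels gives $\E|\mathsf T|\leq4C_0\tau^{-1/2}$. By Jensen's inequality, $\E\xi(\mathsf T)\leq1+4\E|\mathsf T|\leq17C_0\tau^{-1/2}$. It remains to use $\tau>\ell/(2p)$.
\end{proof}

We next show that a small penalty requires many bursts of signals near the barrier. This holds for every clock.

\begin{proposition}[Bursts of signals]\label{pr:bursts}
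For $M>0$ and $k\geq0$ there are $L\geq1$ and $\eta,c_1,\delta_0\in(0,1)$ with the following property. If $0<\delta\leq\delta_0$, $\PP(|Y_0|\leq M)\geq\frac12$ and $\E Q(0,2]\leq\eta\delta^2$, then
\begin{equation}\label{eq:burst}
\int_0^1\PP\Big(|Y_t|\leq2\delta,\ N\big(t,t+(k+1)\delta^2\big]\geq k+1\Big)\,dt\geq c_1\delta .
\end{equation}
\end{proposition}

\begin{proof}
We first bound $\Theta=\E\int_0^1\1\{|Y_t|\leq2\delta\}dt$ from below. Put $L=M+B+5$ and $\zeta=\inf\{t:Y_t\leq-L\}$. Let $\phi$ be the $C^1$ function that vanishes on $[-\delta,\infty)$ and has $\phi''=\delta^{-1}\1_{[-2\delta,-\delta]}$. Then $0\leq\phi(z)\leq z^-$, $\phi(-L)\geq L-1$ and $\phi'b\leq B$. Define
\[
U_t=\int_0^t(1+\phi'(Y_s))\,dW_s,\qquad V=\frac1{2\delta}\int_0^1\1\{|Y_t|\leq2\delta\}\,dt+\frac{Q^-(0,1]}{\delta^2}.
\]
On $\{|Y_0|\leq M\}$, It\^o's formula gives, for $t\leq\zeta\wedge1$,
\[
\phi\big(\max(Y_t,-L)\big)\leq M+B-W_t+U_t+V .
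\]

The event $\{|Y_0|\leq M,\ \min_{[0,1]}W\geq-1,\ W_1\geq M+B+3\}$ has probability at least $2c_0$, where $c_0>0$ depends only on $M$ and $B$. On this event we cannot have both $V\leq1$ and $\sup_{[0,1]}|U|\leq1$. Indeed, the last display would then give $L-1\leq M+B+3$ if $\zeta\leq1$, and $\phi(Y_1)\leq-1$ if $\zeta>1$.

Since $0\leq1+\phi'\leq\1_{(-2\delta,\infty)}$, we have $\E U_1^2\leq\Theta+\eta\delta$. The inequalities of Markov and Doob now yield
\[
2c_0\leq\E V+\E U_1^2\leq\frac{\Theta}{2\delta}+\eta+\Theta+\eta\delta .
\]
Hence $\Theta\geq c_0\delta$, provided that $\eta\leq c_0/2$ and $\delta\leq\frac12$.

Next put $h=(k+1)\delta^2$, and let $E_t$ be the event that
\[
|W_{t+u}-W_t-12u/\delta|\leq\delta/4\quad\text{for all }u\leq h .
\]
It is independent of $\mathcal F_t$. By scaling, its probability $c_2>0$ depends only on $k$. Suppose that $E_t$ occurs, $|Y_t|\leq2\delta$ and $Q(t,t+h]<\delta^3/2$.

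For small $\delta$, and until $Y$ leaves $(-4\delta,1)$, an increment of $\widetilde W$ over a subinterval of $[t,t+h]$ of length $u$ differs from $12u/\delta$ by at most $\delta/2+Bh\leq\delta$. An exit upwards is impossible because $Y\leq(12k+15)\delta$. An exit downwards is excluded by \eqref{eq:cross}. So $Y$ stays in $(-4\delta,1)$ on $[t,t+h]$.

Divide $(t,t+h]$ into $k+1$ blocks of length $\delta^2$. If a block contained no signal, then $Y\geq-4\delta+6\delta-\delta=\delta$ on its second half, which contributes $\delta^3/2$ to $Q$. Therefore every block contains a signal. Integrating over $t$, we find that the left side of \eqref{eq:burst} is at least
\[
c_2\Theta-\frac{2}{\delta^3}\int_0^1\E Q(t,t+h]\,dt\geq c_2c_0\delta-2(k+1)\eta\delta .
\]
A small enough $\eta$ completes the proof.
\end{proof}

\begin{theorem}[Poisson clocks]\label{th:poisson}
Let Assumptions \ref{as:dyn} and \ref{as:cost} hold, with $r\geq0$ and $x\in\R$. There are $c,C,\lambda_0>0$ such that every Poisson clock of rate $\lambda\geq\lambda_0$ satisfies
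\[
\frac{c}{\lambda}\leq\Delta(N)\leq\frac{C}{\lambda}.
\]
The upper bound holds for the policy that moves the state to $\min(X_{T_i-},y)$ at each signal.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take $M$ from Lemma \ref{le:loss}, and $L,\eta,c_1$ from Proposition \ref{pr:bursts} with $k=0$. Let $\delta^2=\varepsilon/\lambda$ with $\varepsilon\leq\frac12$. By Lemma \ref{le:loss}, it suffices to show that for small $\varepsilon$ no time $t$ satisfies both $\PP(|Y_t|\leq M)\geq\frac12$ and $\E Q(t,t+2]\leq\eta\delta^2$.

Suppose that some $t$ does, and shift time so that $t=0$. Let $Z$ be as in Lemma \ref{le:visits}, and let $\ell\in(\frac1{2\lambda},\frac1\lambda]$ be dyadic. As $\delta^2\leq\ell$, inequality \eqref{eq:burst} gives
\[
c_1\delta\leq\E\int_ZN(t,t+\delta^2]\,dt\leq\delta^2\,\E\sum_{I\in\mathcal D_\ell(Z)}\big(N(I)+N(I+\ell)\big)\leq C\delta^2\sqrt\lambda .
\]
In the last step we applied Lemma \ref{le:catch} with $p=1$ to the families $N(I)$ and $N(I+\ell)$ separately. Thus $c_1\leq C\sqrt\varepsilon$, which is false for small $\varepsilon$.

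\emph{Upper bound.} The stated policy never pushes below the barrier. So $Q^-=0$ and $P(dt)\leq C(Y_t^++(Y_t^+)^n)dt$. By \eqref{eq:moments} and the Cauchy--Schwarz inequality, the mean penalty before $T_1$ is at most
\[
C\int_0^\infty(1+t)^ne^{-\lambda t/2}dt\leq C/\lambda .
\]
If $t>T_1$ and $Y_t>0$, then $Y$ has a last zero $s(t)<t$, and on $(s(t),t]$ it is positive and there is no signal. We show that the times with $s(t)\in[j,j+1)$ contribute at most $C/\lambda$ to the mean penalty. Shift time so that $j=0$. By Lemma \ref{le:visits} with $\delta=0$, the zero set $Z$ of $Y$ in $[0,1)$ satisfies \eqref{eq:box} at all scales.

Let $\ell$ run through the powers of two, starting from $\ell_0\in[\frac1\lambda,\frac2\lambda)$. Call a cell $[i\ell,(i+1)\ell)$ \emph{bad} if it contains no signal, or if the oscillation of $W$ on it exceeds $\ell\sqrt\lambda$. Each of these two defects has probability at most $2e^{-\lambda\ell/8}$, and each, taken alone, occurs independently in different cells. Let $n_\ell$ count the cells that meet $Z$ and are bad or have a bad successor. Then
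\begin{equation}\label{eq:bad}
\E n_\ell\leq C\ell^{-1/2}e^{-\lambda\ell/16}.
\end{equation}
For $\ell\leq1$ this follows from four applications of Lemma \ref{le:catch} to indicator weights. For $\ell>1$ at most one cell, the first, meets $Z$, and a union bound suffices.

Assign to $t$ the smallest $\ell$ for which neither the cell containing $s(t)$ nor its successor is bad. Such an $\ell$ exists almost surely by \eqref{eq:bad}. The successor contains a signal, so $t$ lies in one of these two cells, and
\[
Y_t\leq2\ell\sqrt\lambda+2B\ell\leq C(\lambda\ell)\lambda^{-1/2}.
\]
The number of pairs of cells that arise at scale $\ell$ is at most $n_{\ell/2}$ if $\ell>\ell_0$, and at most $|\mathcal D_{\ell_0}(Z)|$ if $\ell=\ell_0$. The mean contribution is therefore at most
\[
C\sum_\ell\ell^{-1/2}e^{-\lambda\ell/32}\cdot\ell\cdot(\lambda\ell)^n\lambda^{-1/2}=\frac C\lambda\sum_\ell(\lambda\ell)^{n+1/2}e^{-\lambda\ell/32}\leq\frac{C'}{\lambda}.
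\]
Hence $\E P(0,T]\leq C(1+T)/\lambda$, and Lemma \ref{le:loss}(i) applies.
\end{proof}

We turn to clocks of finite order. The following lemma completes a sparse point process to a clock of order $k$ without looking into the future. It does not involve the diffusion.

\begin{lemma}[Adding dummy signals]\label{le:pad}
Let $\Xi$ be a possibly marked point process on $(0,\infty)$ with infinitely many points. Suppose that, given its own history up to time $t$, the waiting time to its next point has a right-continuous non-increasing hazard rate $u\mapsto q_t(u)\leq\Lambda$. Suppose also that $\E q_t(0)\leq\rho$ for all $t\geq0$, and that
\begin{equation}\label{eq:room}
e\rho\,(1+\Lambda/\lambda)^k\leq\lambda .
\end{equation}
Then $\Xi$ is contained in a point process $N$ that satisfies \eqref{eq:order}. The restriction of $N$ to $(0,t]$ is determined by the history of $\Xi$ up to $t$ and by auxiliary independent randomness.
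\end{lemma}

\begin{proof}
Write $q_t=q_t(0)$ and $\alpha=1+\Lambda/\lambda$. For $k=0$, add an independent Poisson process of rate $\lambda-\E q_t$. Now let $k\geq1$, write $p=p_k$, and let $\|\cdot\|$ be the norm of $L^1(p)$.

Place an independent Poisson process of rate $\lambda$ on $(-\infty,0]$, to be discarded at the end. Let $A_t=(a_1,\dots,a_k)$, where $a_1$ is the time since the last signal and $a_2,\dots,a_k$ are the preceding gaps, the latest first. Then $A_0$ has law $p$. Between signals $A$ moves at unit speed in the direction $e_1=(1,0,\dots,0)$. At a signal it jumps from $a$ to $\hat a=(0,a_1,\dots,a_{k-1})$.

\emph{Step 1: the dummy rate.} Take an independent Poisson random measure of unit intensity on $(0,\infty)\times[0,\lambda]$. Given a Borel function $d(t,a)\in[0,\lambda]$, let $N^d$ consist of the points of $\Xi$ and the times of those atoms $(t,u)$ for which $u<d(t,A_{t-})$. Its stochastic intensity is at most $\alpha\lambda$. So, given the negative times, any $j$ signals in $(0,t]$ have joint intensity at most $(\alpha\lambda)^j$. Comparison with the Poisson density shows that $A_t$ has a density $w^d(t,\cdot)\leq\alpha^ke^{\lambda t}$ with respect to $p$. Let $h^d(t,\cdot)$ be a jointly measurable version of the $p$-density of $\E[q_t;A_t\in\cdot\,]$.

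The processes $N^d$ and $N^{d'}$ agree until an atom falls between the two dummy rates. Hence
\[
\|h^d(t,\cdot)-h^{d'}(t,\cdot)\|\leq2\Lambda\alpha^ke^{\lambda t}\int_0^t\|d(s,\cdot)-d'(s,\cdot)\|\,ds .
\]
Picard iteration gives a solution of $d=(\lambda-h^d)^+$. Fix it, drop the superscripts, and put $\iota=h+d\cdot w$. By the compensation formula,
\begin{equation}\label{eq:flux}
\E\sum_{i\geq1}\phi(T_i,A_{T_i-})=\int_0^\infty\!\!\int\phi(t,a)\,\iota(t,a)\,p(da)\,dt .
\end{equation}
We shall prove that $h\leq\lambda$ almost everywhere. Assume this for times in $[0,t_0]$, which is vacuous for $t_0=0$. Steps 2--4 extend it to $[0,t_0+1/\lambda]$.

\emph{Step 2: the law of $A_t$ up to $t_0$.} For bounded $\phi$ we have the telescoping identity
\[
\phi(A_t)-\phi(A_0+te_1)=\sum_{T_i\leq t}\Big(\phi\big(\hat A_{T_i-}+(t-T_i)e_1\big)-\phi\big(A_{T_i-}+(t-T_i)e_1\big)\Big).
\]
Take expectations using \eqref{eq:flux}. Subtract the same identity for a stationary Poisson process, for which $w=1$ and $\iota=\lambda$. This gives
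\[
\|w(t,\cdot)-1\|\leq2\int_0^t\|\iota(s,\cdot)-\lambda\|\,ds .
\]
On $[0,t_0]$ we have $\iota-\lambda=d\cdot(w-1)$. By Gronwall's inequality, $w=1$ and $\iota=\lambda$ almost everywhere there.

\emph{Step 3: going back by one signal.} Write $a'=(a_2,\dots,a_k)$. By \eqref{eq:flux} and disintegration, there are finite measures $\Gamma_{s,a'}$ on the set of hazard functions such that
\[
\E\sum_{i\geq1}\phi\big(T_i,A_{T_i}',q_{T_i}(\cdot)\big)=\lambda\int_0^\infty\!\!\iint\phi(s,a',\mathsf q)\,\Gamma_{s,a'}(d\mathsf q)\,p_{k-1}(da')\,ds .
\]
For fixed $(s,a')$ put
\[
F(u)=\int e^{-\int_0^u\mathsf q}\,\Gamma_{s,a'}(d\mathsf q),\qquad \mathcal E(u)=\exp\int_0^u\big(\lambda-d(s+z,(z,a'))\big)\,dz .
\]
After a signal with data $(s,a',\mathsf q)$, the probability of no signal in the next $u$ time units is $e^{-\lambda u}\mathcal E(u)e^{-\int_0^u\mathsf q}$. Decomposing according to the last signal, we get, almost everywhere,
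\[
w(s+u,(u,a'))=\mathcal E(u)F(u),\qquad h(s+u,(u,a'))=-\mathcal E(u)F'(u),
\]
where $F'$ is the right derivative.

The function $F$ is a mixture of non-increasing log-convex functions. So both $-F'$ and $-F'/F$ are non-increasing. Let $u_0=\min(u,(t_0-s)^+)$. If $u_0>0$, then $\mathcal EF=1$ on $[0,u_0]$ by Step 2 and continuity. In all cases, therefore,
\begin{equation}\label{eq:age}
h(s+u,(u,a'))\leq-e^{\lambda(u-u_0)}\mathcal E(u_0)F'(u_0)\leq-e^{\lambda(u-u_0)}F'(0).
\end{equation}
A point of $\Xi$ leaves $q_t\leq\Lambda$, and a dummy signal does not change $q_t$. The compensation formula thus gives
\[
-F'(0)\leq\frac1\lambda\int(\Lambda h+d\cdot h)(s,(a',z))\,p_1(dz)\leq\alpha\int h(s,(a',z))\,p_1(dz).
\]
Put $\tilde h(t,a)=e^{-\lambda(t-t_0)^+}h(t,a)$. Since $u-u_0=(s+u-t_0)^+-(s-t_0)^+$, we have shown that
\begin{equation}\label{eq:rec}
\tilde h(t,a)\leq\alpha\int\tilde h\big(t-a_1,(a',z)\big)\,p_1(dz)\quad\text{for almost all $(t,a)$ with }a_1<t .
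\end{equation}

If $a_1>t$, there has been no signal in $(0,t]$. The argument for \eqref{eq:age} then applies along the line $u\mapsto(u,a-(t-u)e_1)$, with $F(u)=\exp(-\int_0^uq_0(z)dz)$. It gives $\tilde h(t,a)\leq q_0\leq\rho$.

\emph{Step 4: going back by $k$ signals.} For $0\leq j\leq k$, integrate $\tilde h(t,a)$ over $a_{j+1},\dots,a_k$ with respect to $p_{k-j}$. Let $H_j$ be the essential supremum of the result over $a_1,\dots,a_j$ and $t$. Then $H_0\leq\sup_t\E q_t\leq\rho$, and Step 3 gives $H_j\leq\max(\rho,\alpha H_{j-1})$. Hence $\tilde h\leq\alpha^k\rho$. By \eqref{eq:room}, $h\leq e\alpha^k\rho\leq\lambda$ on $[0,t_0+1/\lambda]$.

By induction and Step 2, $\iota=\lambda$ almost everywhere. In \eqref{eq:flux}, take $\phi$ to vanish unless $a_1+\dots+a_k<t$, and substitute $t-a_1-\dots-a_k$ for $t$. The result is \eqref{eq:order}.
\end{proof}

To use this lemma we need a good policy whose intervention times have a decreasing hazard rate. We obtain one by restarting the diffusion from a suitable random level.

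\begin{proposition}[Random restarts]\label{pr:restart}
Let $x<y$. For all small $s>0$ there is an impulse policy with $\E P(0,T]\leq Cs(1+T)$ for all $T$. Its intervention times are contained in an adapted marked point process $\Xi$ that has hazard rates as in Lemma \ref{le:pad}, with $\Lambda=C/s$ and $\rho=C/\sqrt s$. The first point of $\Xi$ is exponentially distributed.
\end{proposition}

\begin{proof}
We use the coordinate $Y$. Let $\tau$ be the hitting time of $0$ by the uncontrolled process. Let $\hat m$ be its speed measure on $(-\infty,0)$. This measure is finite, and its density is bounded, and bounded away from zero near the origin. For small $s$,
\begin{equation}\label{eq:hit}
\PP_z(\tau\leq2s)\leq Ce^{-cz^2/s}\ \ (z<0),\qquad \PP_z(s<\tau\leq2s)\geq c\ \ (-2\sqrt s\leq z\leq-\sqrt s).
\end{equation}
For the first bound, note that $b\leq C(1+|z|)$ on $[z,0]$. If $|z|\geq\sqrt s$, crossing this interval by time $2s$ forces $W$ to oscillate by $|z|/2$. For the second, use the event on which $|W|\leq\sqrt s/2$ on $[0,s]$, $|W|\leq4\sqrt s$ on $[0,2s]$, and $W_{2s}\geq3\sqrt s$.

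The semigroup killed at $0$ is symmetric on $L^2(\hat m)$. By the spectral theorem,
\[
G(t):=\int\PP_z(\tau>t)\,\hat m(dz)=\int_{(0,\infty)}e^{-ut}\,\nu(du)
\]
for a finite non-zero measure $\nu$. There is no atom at $0$ because $\tau<\infty$ almost surely. Put $G_s=G(s)-G(2s)$. By \eqref{eq:hit}, $G_s\geq c\sqrt s$ and $G(0)-G(2s)\leq C\sqrt s$.

The policy is the following. Whenever $Y$ hits $0$, move it to an independent point with law
\[
G_s^{-1}\,\PP_z(s<\tau\leq2s)\,\hat m(dz).
\]
The interventions form a delayed renewal process. By symmetry of the semigroup, its gaps have survival function
\[
\bar F(t)=\frac{G(t+s)-G(t+2s)}{G_s}=\frac1{G_s}\int e^{-ut}e^{-us}(1-e^{-us})\,\nu(du).
\]
This is a mixture of exponentials, so its hazard rate is non-increasing. Since $ue^{-us}\leq1/s$, the hazard rate at zero is at most $(G(0)-G(s))/(sG_s)\leq C/s$. Moreover, $\bar F(1)\geq s|G'(2)|/G_s\geq c\sqrt s$. Consequently the mean number of renewals in any interval of unit length is at most $1/\bar F(1)\leq C/\sqrt s$.

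The state never exceeds the barrier. By Lemma \ref{le:hjb}, a move from $0$ to $z$ carries a penalty of at most $C(|z|^3+|z|^{n+3})$. By \eqref{eq:hit} this has mean at most $Cs^{3/2}$. The restart point is independent of the time at which it is used, so $\E P(0,T]\leq Cs(1+T)$.

It remains to treat the initial delay. Let $z_0=Y_0<0$, and let $U(t,z)=\PP_z(\tau>t)$, which equals $1$ for $t\leq0$. This function solves $U_t=\frac12U_{zz}+bU_z$ on $\R\times(-\infty,0)$ and is non-increasing in both variables. The interior Schauder estimate \cite[Chapter 8]{Krylov} bounds $|U_t(t,z_0)|$ by a constant times the supremum of $U$ on $[t-1,t]\times[2z_0,z_0/2]$. Thus
\[
|U_t(t,z_0)|\leq C\,U(t-1,2z_0)\leq C_1U(t,z_0).
\]
For $t\geq1$ the last inequality follows from the Markov property at time $1$, because $\PP_{z_0}(\tau>1,Y_1\leq2z_0)>0$. For $t\leq1$ it follows from $U(1,z_0)>0$. So the delay $\tau$ has a hazard rate $q^*(t)\leq C_1$.

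Let $\Xi$ consist of the interventions and of the points before $\tau$ of an independent Poisson process of rate $C_1-q^*(t)$. Mark each point by its type. In the natural filtration of $\Xi$, the hazard rate is the constant $C_1$ before $\tau$, and is that of $\bar F$ afterwards. This gives $\Lambda=C/s$ and the claim on the first point.

The intensity of the interventions is the convolution of the density of $\tau$ with the renewal measure. That density is at most $C_1\PP(\tau>j)$ on $[j,j+1]$. Therefore
\[
\E q_t(0)\leq C_1+\frac{C}{\sqrt s}\sum_{j\geq0}\PP(\tau>j)\leq\frac{C'}{\sqrt s}. \qedhere
\]
\end{proof}

\begin{theorem}[Clocks of finite order]\label{th:finite}
Let Assumptions \ref{as:dyn} and \ref{as:cost} hold, with $r\geq0$ and $x\in\R$, and fix $k\geq0$. There are $c,C,\lambda_0>0$ such that the following holds for $\lambda\geq\lambda_0$.
\begin{enumerate}[(i)]
\item Every clock of order $k$ and rate $\lambda$ satisfies $\Delta(N)\geq c\,\lambda^{-1-1/(2k+1)}$.
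\item If $r=0$ or $x<y$, then on a suitable filtered space there is a clock of order $k$ and rate $\lambda$ with $\Delta(N)\leq C\lambda^{-1-1/(2k+1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $M$ from Lemma \ref{le:loss} and $L,\eta,c_1$ from Proposition \ref{pr:bursts}. Put $\delta^2=\varepsilon\lambda^{-(2k+2)/(2k+1)}$. Suppose that some $t$ satisfies $\PP(|Y_t|\leq M)\geq\frac12$ and $\E Q(t,t+2]\leq\eta\delta^2$. Then \eqref{eq:burst} and \eqref{eq:cluster} give
\[
c_1\delta\leq\big((k+1)\lambda\delta^2\big)^{k+1}=(k+1)^{k+1}\varepsilon^{k+1/2}\,\delta .
\]
This is false for small $\varepsilon$, so Lemma \ref{le:loss}(ii) proves the claim.

(ii) First let $x<y$. Apply Proposition \ref{pr:restart} with $s=R\lambda^{-(2k+2)/(2k+1)}$. For a large constant $R$ we have $\Lambda/\lambda\leq\lambda^{1/(2k+1)}$, and
\[
e\rho(1+\Lambda/\lambda)^k\leq e\,2^kCR^{-1/2}\lambda^{\frac{k+1}{2k+1}+\frac{k}{2k+1}}\leq\lambda .
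\]
Lemma \ref{le:pad} completes $\Xi$ to a process $N$ satisfying \eqref{eq:order}. Take all auxiliary variables independent of $W$ and include them in $\mathcal F_0$. Then $W$ is an $\{\mathcal F_t\}$-Brownian motion, $N$ is a clock of order $k$, and the restart policy is a control for $N$. By Lemma \ref{le:loss}(i), its loss is at most $Cs$.

Now let $r=0$ and $x\geq y$. Carry out the same construction for a process $\widetilde X$ that starts at $y-1$ and is driven by $W$. Leave $X$ uncontrolled until the first point of $\Xi$. Up to that time $X\geq\widetilde X$ by pathwise uniqueness, so we can then push $X$ down to $\widetilde X$ and follow $\widetilde X$ afterwards. The first point of $\Xi$ is exponential, so \eqref{eq:moments} and the Cauchy--Schwarz inequality show that the additional penalty has finite mean. It does not affect the bound in Lemma \ref{le:loss}(i).
\end{proof}

\begin{remark}
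Part (ii) fails when $r>0$ and $x>y$. For a clock of any order, $T_1>1/(2\lambda)$ with probability at least $\frac12$, and this initial wait already costs $c/\lambda$. We have not determined the best order when $r>0$ and $x=y$. Nor do we identify the optimal constants, or claim uniformity in $k$ or $r$.
\end{remark}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|ccccc}
Clock & order $0$ & order $1$ & order $2$ & order $k$ & Poisson\\ \hline
Smallest loss & $\lambda^{-2}$ & $\lambda^{-4/3}$ & $\lambda^{-6/5}$ & $\lambda^{-1-1/(2k+1)}$ & $\lambda^{-1}$
\end{tabular}
\medskip
\caption{The order of the smallest loss in each class, for $r=0$ or $x<y$.}
\label{tab}
\end{table}

\section{Illustration}

\subsection{Brownian motion with drift}

Let $\mu>0$ be constant, $\sigma=1$ and $\kappa(z)=z^2$, as in \cite{LS}. Our assumptions hold for all $r\geq0$. We take $r=0$, so that $y=1/(2\mu)$ and $V_s=1/(4\mu^2)+\gamma\mu$. We show that a dependent Poisson clock can improve the constant considerably, although it cannot improve the order.

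Put $X^0_t=\mu t+W_t$. Consider a Poisson clock for which the pieces of $X^0$ between consecutive signals are independent and identically distributed. Use the policy that pushes the state down to a threshold $b^*$ at each signal. Apart from the first one, the non-zero pushes are independent copies of the ascending ladder height $H$ of the random walk $X^0_{T_i}$. They occur at long-run rate $\mu/\E H$.

Let $H^*$ have density $\PP(H>u)/\E H$ on $(0,\infty)$, and let $m_j$ be the long-run average of $\E(X_t-b^*)^j$. The moments of $X_t$ are bounded in $t$. So It\^o's formula for the second and third powers, together with the renewal reward theorem, gives
\[
1+2\mu m_1=2\mu\,\E H^*,\qquad m_1+\mu m_2=\mu\,\E(H^*)^2 .
\]
Hence $m_2-m_1^2=1/(4\mu^2)+\operatorname{Var}H^*$. The best threshold is $b^*=-m_1$, and its loss is exactly $\operatorname{Var}H^*$. A similar overshoot variance appears in \cite{DW05}.

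For an independent clock, $H$ is exponential with parameter $\sqrt{\mu^2+2\lambda}-\mu$. The loss is then asymptotic to $1/(2\lambda)$.

For a dependent clock, let $\lambda>\mu^2/2$ and $a=\pi/\sqrt{2\lambda-\mu^2}$. At time $T_0=0$ and at each signal $T_i$, draw an independent $U_i$ with density proportional to $e^{\mu u}\sin(\pi u/a)$ on $(0,a)$. Give the next signal when $U_i+X^0_t-X^0_{T_i}$ leaves $(0,a)$. This density is an eigenfunction of the adjoint of the killed generator, with eigenvalue $-\lambda$. So the gaps are independent exponentials, and $N$ is a Poisson clock.

As $\lambda\to\infty$, the steps of the walk divided by $a$ converge in total variation to a variable $\xi$ with density $\frac\pi2(1-|u|)\sin(\pi|u|)$ on $(-1,1)$. The limiting walk has an almost surely finite ladder epoch. Thus $H/a\leq1$ converges, with all moments, to its ladder height $H_0$. Since $\xi$ is symmetric and has a density, the Wiener--Hopf factorization \cite[Chapter XVIII]{Feller} reads
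\[
1-\E e^{it\xi}=|1-\E e^{itH_0}|^2=t^2(\E H_0)^2\,|\E e^{itH_0^*}|^2 .
\]
Comparing the coefficients of $t^2$ and $t^4$, we get
\[
\operatorname{Var}H_0^*=\frac{\E\xi^4}{12\,\E\xi^2}=\frac13-\frac3{\pi^2}.
\]
The loss of the best threshold policy is therefore asymptotic to
\[
\frac{\pi^2-9}{6\lambda}\approx\frac{0.145}{\lambda},
\]
compared with $0.5/\lambda$ for the independent clock.

\subsection{Ornstein--Uhlenbeck process}

Let $\mu(z)=-\varrho z$ with $\varrho>0$, $\sigma=1$ and $\kappa(z)=|z|$. Then $\theta(z)=|z|-\gamma(\varrho+r)z$. Our assumptions hold with $x^*=0$ whenever $\gamma(\varrho+r)<1$. The kink of $\kappa$ does no harm, because the barrier $y$ is strictly positive. In \cite{LS} the convergence of the thresholds in this model is illustrated numerically. Theorem \ref{th:poisson} shows that the values converge at the exact order $1/\lambda$ for every Poisson clock. By Theorem \ref{th:finite}, in the ergodic problem a clock with exponential but dependent gaps reaches the order $\lambda^{-4/3}$.

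\end{document}
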